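\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Ws}{\mathcal{W}_{\sup}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Width Thresholds in the Uniform Central Limit Theorem for Shallow Polynomial Networks in High Dimension}
\author{Claude}
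\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-hidden-layer networks of width $n$ on the sphere $\Sph$, with Gaussian inner weights and a fixed polynomial activation of degree $p\ge3$, as $d\to\infty$. The extrema of the Gaussian limit are of order $\sqrt d$, and we determine exactly when the network can be coupled to this limit with expected uniform error $o(\sqrt d)$. If the outer weights are random signs, the condition is $n\ge(1-o(1))d^{p-1}/p!$: the network needs as many parameters as the Gaussian field has degrees of freedom. If they are Gaussian, the threshold is larger by the factor $2(p-1)\lambda_p^{-2}\log d$, where $\lambda_p$ is the critical signal strength of the spiked tensor model. Above these thresholds, the sublevel sets and the uniformly non-degenerate local minima of the network match those of a spherical spin glass, up to arbitrarily small changes of level and curvature. The proofs combine Stein kernels with a cavity argument for the posterior law of the weights.

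\begin{itemize}
\item Keywords and Phrases: Functional Central Limit Theorems, Neural Networks, Wiener Chaos, Random Tensors, Sharp Thresholds
\item AMS Classification: 60F17, 68T07, 60G60, 82B44
\end{itemize}
\end{abstract}

\section{Introduction and background}

The object of this paper is the random field
\[
F(x)=\frac1{\sqrt n}\sum_{j=1}^nV_j\,\sigma(W_j\cdot x),\qquad x\in\Sph .
\]
The inner weights $W_j$ are independent standard Gaussian vectors in $\R^d$. The outer weights $V_j$ are i.i.d., independent of the inner ones, and either standard Gaussian or uniform on $\{-1,1\}$. Write $\sigma=\sum_qJ_qh_q$, where $h_q=H_q/\sqrt{q!}$ are the normalized Hermite polynomials. Since the work of Neal \cite{Neal} it has been known that, for fixed $d$ and large $n$, the field $F$ approaches the centred Gaussian field $Z$ with
\[
\E[Z(x)Z(y)]=\sum_qJ_q^2\,(x\cdot y)^q .
\]
Rates of convergence in function spaces were obtained by Eldan, Mikulincer and Schramm \cite{EMS}, by Klukowski \cite{Klu}, and by Cammarota, Marinucci, Salvi and Vigogna \cite{CMSV}. Later developments include \cite{BGRS,FHMNP,WAG}.

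Our starting point is a pair of remarks in \cite{CMSV}. One is that functional limit theorems are wanted in order to understand the landscape of a network, for instance the number of its minima. The other is that $d$ should be allowed to grow with $n$. The bounds of \cite{CMSV} do not depend on $d$, but they concern smooth test functions on $L^2(\Sph)$. When $d$ is large, such a distance does not control the landscape. Indeed, $Z$ is of order one on almost all of the sphere, while its extrema are of order $\sqrt d$, and values of that order occur only on an exponentially small set.

Taken together, the two remarks lead to the distance
\[
\Ws(F,Z):=\inf\E\sup_{x\in\Sph}|F(x)-Z(x)|,
\]
with the infimum over all couplings, and to the following question: \emph{for which widths $n=n(d)$ is $\Ws(F,Z)=o(\sqrt d)$?} Up to normalization, $Z$ is the Hamiltonian of a mixed spherical spin glass, whose landscape has been studied in depth \cite{AB,Sub}. A coupling of this quality makes the network a small perturbation of that Hamiltonian everywhere on the sphere.

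\subsection{Purpose and plan of the paper}

We answer the question, with exact constants, for every polynomial activation of degree at least three and for both laws of the outer weights. The two answers have different orders of magnitude. Section \ref{sec:main} contains the statements, Section \ref{sec:comp} relates them to earlier work, and Section \ref{sec:proofs} gives the proofs. The results that we quote are stated in the Appendix, and are referred to as (A1)--(A9).

\paragraph{Notation.}
All limits are taken as $d\to\infty$. Constants $C$ do not depend on $n$ or $d$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the supremum on $\Sph$, and $\circ$ for the entrywise product. For a symmetric tensor $A$ of order $q$ we put $\|A\|_*=\sup_{u\in\Sph}|\langle A,u^{\otimes q}\rangle|$. The matrix with rows $W_j$ is $W$. Mutual information is denoted by $I(\cdot\,;\cdot)$, and $\mmse(X\mid O)=\E|X-\E[X\mid O]|^2$.

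\section{Main results}\label{sec:main}

From now on, \emph{$\sigma$ is a fixed polynomial of degree $p\ge3$}, and $n=n(d)$ is an arbitrary sequence. Set
\[
\alpha_d:=\frac{p!\,n}{d^{p-1}} .
\]
To first order, $\alpha_d$ is the number $nd$ of parameters divided by the dimension $d^p/p!$ of the space of polynomials in which $Z$ lives.

\begin{theorem}\label{thm:sign}
Let the outer weights be random signs. Then $\Ws(F,Z)=o(\sqrt d)$ if and only if
\[
\liminf_{d\to\infty}\alpha_d\ge1 .
\]
\end{theorem}

Necessity comes from counting parameters. The substance of the theorem is that there is no other obstruction, even in the uniform norm. In particular, $\alpha_d$ need not diverge. This is so although, for bounded $\alpha_d$, every single neuron has a supremum of order $\sqrt d$, like the whole field.

For Gaussian outer weights, as in \cite{CMSV}, the answer involves the constant
\[
\lambda_p^2:=\inf_{0<x<1}\frac{-x-\log(1-x)}{x^p}.
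\]

\begin{theorem}\label{thm:gauss}
Let the outer weights be standard Gaussian. Then $\Ws(F,Z)=o(\sqrt d)$ if and only if
\[
\liminf_{d\to\infty}\frac{\alpha_d}{\log d}\ge\frac{2(p-1)}{\lambda_p^2}.
\]
\end{theorem}

To state the consequence for landscapes, let $\mathcal M_f(E,\kappa)$ be the number of local minima of $f$ on $\Sph$ at which $f\le E\sqrt d$ and all eigenvalues of the Riemannian Hessian are at least $\kappa\sqrt d$.

\begin{corollary}\label{cor:land}
Assume the width condition of Theorem \ref{thm:sign} or of Theorem \ref{thm:gauss}, according to the law of the outer weights. Then $F$ and $Z$ can be coupled so that, for each $\eps>0$, the following holds with probability tending to one. For all $E\in\R$ and $\kappa\ge2\eps$,
\begin{gather*}
\{Z\le(E-\eps)\sqrt d\}\subset\{F\le E\sqrt d\}\subset\{Z\le(E+\eps)\sqrt d\},\\
\mathcal M_Z(E-\eps,\kappa+\eps)\le\mathcal M_F(E,\kappa)\le\mathcal M_Z(E+\eps,\kappa-\eps).
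\end{gather*}
\end{corollary}

\begin{example}[cubic activations]
For $p=3$ one finds numerically $\lambda_3^2\approx1.456$. The critical width is $d^2/6$ for sign weights and about $0.458\,d^2\log d$ for Gaussian weights. It does not depend on the coefficients of $\sigma$.
\end{example}

\begin{example}[width comparable to the dimension]
Let $n$ be of order $d$ and the outer weights be Gaussian. The bound $d_2(F,Z)\le Cn^{-1/2}$ of \cite{CMSV} tends to zero. By Theorem \ref{thm:gauss}, uniform approximation at the scale of the extrema nevertheless fails for every $p\ge3$.
\end{example}

\subsection{Discussion}

The standard Stein argument \cite{LNP} bounds the distance to a Gaussian law by the fluctuations of a Stein matrix. Here that matrix is built from the sample covariance of $n$ Hermite vectors of dimension about $d^{p-1}$. When $\alpha_d$ stays bounded, it does not concentrate. We show that it is enough to control its \emph{conditional expectation given a noisy copy of the network}, tested against rank-one tensors. The limit theorem then becomes a statement about inference: a noisy copy of $F$ must not reveal the direction of even one neuron, and it must not reveal the covariance fluctuation in any direction chosen from the data.

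For sign weights we first prove an averaged statement, namely that the posterior mean of $W$ is negligible. Adding one and then two input coordinates gives an inequality for the overlap between $W$ and its posterior mean. For $\alpha_d\ge1$ this inequality forces the overlap to vanish, because $px^{p-2}\le1+x+\dots+x^{p-1}$ on $[0,1]$. Averaged statements cannot control a supremum, since one exceptional neuron would already cause an error of order $\sqrt d$. The second step therefore converts any rare success of an estimator into a typical success, at the price of a small amount of extra information. For Gaussian weights the same device shows that the large neurons are absorbed by the others until the largest one reaches the strength $\lambda_p$.

Several ideas are borrowed. The cavity method comes from spin glass theory \cite{MPV}, and the use of a weak Gaussian side channel is standard in Bayesian inference \cite{LM,BM}. The conversion of rare events is a variant of the blowing-up lemma \cite{AGK}, proved by transport as in \cite{Mar}. Stein kernels for tensor powers appear in \cite{NZ,Mik}. The facts about a single spike are quoted from \cite{LMLKZ,JLM}.

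Our arguments give no rate for the $o(\sqrt d)$ term. They do not cover $p\le2$, non-polynomial activations or deeper networks.

\section{A comparison with the existing literature}\label{sec:comp}

The distance $\Ws$ was used in \cite{EMS} with sign weights. Theorems 1 and 4 of its arXiv version give $\Ws^2\le C(d^{5p-1/2}/n)^{1/3}$ for polynomials and $\Ws^2\le Cd^{(5p-3)/2}/n$ for monomials. Remark 5 there asks for the correct rates when $p>2$. Theorem \ref{thm:sign} settles the dependence on the dimension at the scale $\sqrt d$; it does not address errors of smaller order. Recently, Wiederhold, Ayday and Ghoshdastidar \cite{WAG} proved the uniform rate $n^{-1/2}$ for polynomial activations and Gaussian weights on general compact sets, with a constant that contains the factor $(p+1)^d$. Table \ref{tab} lists the widths that these bounds require.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
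\begin{tabular}{llll}
 & Outer weights & Width & Type of condition\\ \hline
\cite{EMS}, polynomials & signs & $n\gg d^{5p-7/2}$ & sufficient\\ \hline
\cite{EMS}, monomials & signs & $n\gg d^{5(p-1)/2}$ & sufficient\\ \hline
\cite{WAG} & Gaussian & at least exponential in $d$ & sufficient\\ \hline
Theorem \ref{thm:sign} & signs & $n\ge\frac{1-o(1)}{p!}\,d^{p-1}$ & necessary and sufficient\\ \hline
Theorem \ref{thm:gauss} & Gaussian & $n\ge\frac{2(p-1)-o(1)}{p!\,\lambda_p^2}\,d^{p-1}\log d$ & necessary and sufficient\\ \hline
\end{tabular}
\caption{Conditions for $\Ws(F,Z)=o(\sqrt d)$ when $\sigma$ is a polynomial of degree $p\ge3$.}
\label{tab}
\end{table}

The top chaos of $F$ is a signed version of a Wishart tensor. For the off-diagonal part of a Wishart tensor, \cite{NZ,Mik} bound the Euclidean Wasserstein distance by $C(d^{2p-1}/n)^{1/2}$. This gives a uniform error $o(\sqrt d)$ for $n\gg d^{2p-2}$. It also gives a vanishing $L^2(\Sph)$ error for $\alpha_d\to\infty$, as do the estimates of \cite{Klu}. Thus the scale $d^{p-1}$ is already visible in earlier $L^2$ bounds, though they do not tend to zero when $\alpha_d$ is bounded. De and Kunisky \cite{DK} study the threshold for Wishart tensors in total variation, and obtain Wasserstein bounds for $n\ge Cd^p$.

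Finally, $d^{p-1}/p!$ is, to first order, the generic rank of a complex symmetric tensor, by the Alexander--Hirschowitz theorem \cite{AH}. Theorem \ref{thm:sign} can be read as an approximate, probabilistic counterpart over the reals.

\section{Proof of the main results}\label{sec:proofs}

We first rewrite the problem in terms of tensors and state three propositions. Sections \ref{sec:p1}--\ref{sec:pc} deduce the main results from them, and Sections \ref{sec:stein}--\ref{sec:eta} prove them.

Let $\bh_q(w)$ be the symmetric tensor with $\langle\bh_q(w),u^{\otimes q}\rangle=h_q(w\cdot u)$ for $u\in\Sph$. In the usual orthonormal basis of symmetric tensors, its coordinates are the products $\prod_ih_{\nu_i}(w_i)$ with $\sum_i\nu_i=q$. Among them are the off-diagonal coordinates
\[
w^{[q]}:=(w_{i_1}\cdots w_{i_q})_{i_1<\dots<i_q}.
\]
For a tensor of order $p$, a superscript $\circ$ denotes its $N:=\binom dp$ off-diagonal coordinates. From $h_q'=\sqrt q\,h_{q-1}$ we get
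\begin{equation}\label{eq:der}
\partial_i\bh_q(w)=\sqrt q\,\Sym\big(e_i\otimes\bh_{q-1}(w)\big).
\end{equation}
For a deterministic $a\in\R^n$ put
\[
T_q=\sum_ja_j\bh_q(W_j),\qquad \bT=(T_1,\dots,T_p),\qquad\rho_q=d^{q-1}\max_ja_j^2 .
\]
Given $V$, and with $a=V/\sqrt n$, we have $F(x)=\sum_{q\le p}J_q\langle T_q,x^{\otimes q}\rangle$. The field $Z$ is given by the same formula with independent standard Gaussian symmetric tensors $G_q$ in place of the $T_q$. We call a sequence $a=a(d)$ \emph{admissible} if $\bT$ can be coupled with $(G_1,\dots,G_p)$ so that $\E\|T_q-G_q\|_*=o(\sqrt d)$ for $1\le q\le p$.

Let $\bh_{<q}=(\bh_0,\dots,\bh_{q-1})$, and let $\bA_q$ be the matrix with columns $a_j\bh_{<q}(W_j)$. For $s>0$, and with the $G_q$ independent of $W$, define
\[
\bY_s=(\sqrt s\,T_q+G_q)_{1\le q\le p},\qquad
\eta_q(s)=\E\sup_{u\in\Sph}\Big|\E\big[\bA_q\bA_q^\top-I\,\big|\,\bY_s\big]\,u^{\otimes(q-1)}\Big| .
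\]
Here $u^{\otimes(q-1)}$ is placed in the last block.

\begin{proposition}\label{prop:crit}
\begin{itemize}
\item[(i)] For $1\le q\le p$ we have $\E\|T_q\|_*\le C\sqrt d\,(|a|^2+\rho_q)^{1/2}$.
\item[(ii)] If $|a|\to1$, $\rho_p=O(1)$, and $\eta_p(s)\to0$ for every $s$, then $a$ is admissible.
\item[(iii)] If $|a|\to1$ and $\rho_p\to0$, then $a$ is admissible.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:eta}
Let $a=v/\sqrt n$, where $v\in\{-1,1\}^n$ and $\sum_jv_j=o(n)$. If $\alpha_d\to\alpha\in[1,\infty)$, then $\eta_p(s)\to0$ for every $s$.
\end{proposition}

\begin{proposition}\label{prop:large}
Let $n\le d^p$, $|a|^2\log^{p-1}d\to0$ and $\limsup\rho_p\le p!\,\lambda_p^2$. Let $G_p$ be independent of $W$. Then $T_p+G_p$ can be coupled with a standard Gaussian symmetric tensor $G_p'$ so that $\E\|T_p+G_p-G_p'\|_*=o(\sqrt d)$.
\end{proposition}

By passing to subsequences, we may assume that $\alpha_d$ and $\alpha_d/\log d$ converge in $[0,\infty]$. In the sufficiency proofs we condition on $V$. By Proposition \ref{prop:crit}(i), the conditional distance divided by $\sqrt d$ is at most $C(1+|T_0|+|a|+\sqrt{\rho_p})$. This is bounded in $L^2$ under either width condition, and the terms of order zero contribute only $O(1)$ to $\Ws$. It is therefore enough to check the hypotheses of the propositions in probability.

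\subsection{Proof of Theorem \ref{thm:sign}}\label{sec:p1}

Here $|a|=1$ and $\rho_p=p!/\alpha_d$. If $\alpha_d\to\infty$, we apply Proposition \ref{prop:crit}(iii). If $\alpha_d\to\alpha\in[1,\infty)$, we apply Propositions \ref{prop:eta} and \ref{prop:crit}(ii).

Now let $\alpha_d\to\alpha<1$, and suppose that some coupling has $\E\|F-Z\|_\infty=o(\sqrt d)$. Extend it to the weights and to the $G_q$. For orthonormal $u_1,\dots,u_p$, the average over all signs of $\eps_1\cdots\eps_p\,(F-Z)(p^{-1/2}\sum_i\eps_iu_i)$ equals
\[
p!\,p^{-p/2}J_p\,\langle T_p-G_p,u_1\otimes\dots\otimes u_p\rangle .
\]
Take $u_1,\dots,u_{p-1}$ among the basis vectors, optimize over $u_p$, and sum the squares. This gives $|T_p^\circ-G_p^\circ|\le Cd^{(p-1)/2}\|F-Z\|_\infty$. The fourth moments of $|T_p^\circ|$ and $|G_p^\circ|$ are $O(N^2)$, so $\E|T_p^\circ-G_p^\circ|^2=o(N)$.

Fix $\eps\in(0,1)$, and let $X=\sqrt{1-\eps}\,W+\sqrt\eps\,\Xi$ with an independent standard Gaussian matrix $\Xi$. The estimator $\widehat T=\E[T_p^\circ\mid V,X]$ satisfies $\E|T_p^\circ-\widehat T|^2=(1-(1-\eps)^p)N\le p\eps N$. Moreover,
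\[
I(G_p^\circ;\widehat T)\le I(V,W;V,X)=n\log2+\tfrac{nd}2\log\tfrac1\eps .
\]
By (A5), $\E|G_p^\circ-\widehat T|^2\ge(\eps^\alpha-o(1))N$. Hence $\eps^\alpha\le p\eps$, which is false for small $\eps$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{sec:p2}

Let $\alpha_d/\log d\to c$. Here $\rho_p/p!=\max_jV_j^2/\alpha_d$, which converges in probability to $\lambda^2:=2(p-1)/c\in[0,\infty]$. If $c=\infty$, Proposition \ref{prop:crit}(iii) applies.

If $0<c<\infty$, call a neuron large when $V_j^2>\sqrt{\log d}$, and split $a=a^{\rm sm}+a^{\rm lg}$ accordingly. Then $\E|a^{\rm lg}|^2\le C\exp(-\sqrt{\log d}/4)$. By Proposition \ref{prop:crit}(iii), $a^{\rm sm}$ is admissible, and we choose its coupling independently of the large neurons. By Proposition \ref{prop:crit}(i), $\E\|T_q^{\rm lg}\|_*=o(\sqrt d)$ for $1\le q<p$. So, up to an error $o(\sqrt d)$, we may replace $\bT$ by $(G_1,\dots,G_{p-1},G_p+T_p^{\rm lg})$. If $\lambda\le\lambda_p$, Proposition \ref{prop:large} completes the proof of sufficiency.

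For necessity, let $\lambda>\lambda_p$. Put $\pi(u)=\E_y(u+\mathrm iy)^{\otimes p}$, where $y$ is a uniform unit vector orthogonal to $u$. Expanding the power shows that $\pi$ is a real polynomial of degree at most $p$ on the sphere, with $|\pi(u)-u^{\otimes p}|\le Cd^{-1/2}$. Define the seminorm $\mathcal N(A)=\sup_u|\langle A,\pi(u)\rangle|$.

On the great circle $u\cos\phi+y\sin\phi$, the coefficient of $e^{-\mathrm ip\phi}$ in a function $\sum_{q\le p}\langle A_q,x^{\otimes q}\rangle$ is $2^{-p}\langle A_p,(u+\mathrm iy)^{\otimes p}\rangle$. Therefore $\mathcal N\le2^p\|\cdot\|_*$, and
\begin{equation}\label{eq:N}
|J_p|\,\big(\E\mathcal N(T_p)-\E\mathcal N(G_p)\big)\le2^p\,\Ws(F,Z).
\end{equation}
The same formula gives $\langle\bh_p(w),\pi(u)\rangle=(w\cdot u)^p/\sqrt{p!}+O(|w|^p/d)$. By (A1), $\E\sup_u|\langle G_p,\pi(u)-u^{\otimes p}\rangle|=O(1)$. With the notation of (A9), it follows that $\E\mathcal N(G_p)=(\mathsf E(0)+o(1))\sqrt d$.

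Given $V$, the summands of $T_p$ are independent and centred. Deleting some of them can therefore only decrease $\E\mathcal N(T_p)$. If $\lambda=\infty$, keep only the neuron with the largest $|V_j|$. This gives $\E\mathcal N(T_p)/\sqrt d\to\infty$. If $\lambda<\infty$, keep that neuron and the small ones, and replace the sum of the latter by $G_p$. Tested against $\pi(u)$, the result is
\[
\pm\lambda\sqrt d\,(w\cdot u)^p+\langle G_p,u^{\otimes p}\rangle+o(\sqrt d)
\]
in probability, uniformly in $u$, where $w$ is uniform on $\Sph$. Hence $\liminf\E\mathcal N(T_p)/\sqrt d\ge\mathsf E(\lambda)>\mathsf E(0)$. In both cases \eqref{eq:N} gives $\liminf\Ws(F,Z)/\sqrt d>0$. \qed

\subsection{Proof of Corollary \ref{cor:land}}\label{sec:pc}

The inclusions are immediate. Put $f=F/\sqrt d$ and $g=Z/\sqrt d$. By (A1) and Gaussian concentration, with probability tending to one both functions have derivatives up to order three bounded by $C$, and $f-g$ is $o(1)$ in $C^2$.

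Let $x$ be counted by $\mathcal M_F(E,\kappa)$. On the geodesic ball around $x$ of some radius $\varrho=\varrho(\eps)>0$, the Hessian of $f$ is at least $\kappa-\eps/2\ge\eps$. So $x$ is the only critical point of $f$ in this ball, and $f\ge f(x)+\eps\operatorname{dist}(x,\cdot)^2/2$ there. For large $d$, the minimum of $g$ on the ball of radius $\varrho/3$ is thus attained in the interior, at a point counted by $\mathcal M_Z(E+\eps,\kappa-\eps)$. These smaller balls are disjoint, which proves the upper bound. The lower bound follows by exchanging $f$ and $g$. \qed

\subsection{Bounding the uniform distance}\label{sec:stein}

We need two lemmas for Proposition \ref{prop:crit}.

\begin{lemma}\label{lem:cov}
For $1\le q\le p$, every $L^m$ norm of $\|\bA_q\bA_q^\top-|a|^2I\|$ is at most $C_m(|a|\sqrt{\rho_q}+\rho_q)$. If $n\le d^p$, then $\max_j|\bh_q(W_j)|\le Cd^{q/2}$ with probability $1-o(1)$.
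\end{lemma}

\begin{proof}
By \eqref{eq:der}, the Poincar\'e inequality and (A2), the variable $|\bh_q(W_j)|^2-\E|\bh_q(W_j)|^2$ has $L^m$ norm $O(d^{q-1/2})$ for every $m$. This gives the second claim.

The first claim is trivial for $q=1$. For $q\ge2$, let $X_j$ be $\bh_{<q}(W_j)$ multiplied by an independent random sign. This vector is centred and isotropic, its dimension $\mathsf d$ is of order $d^{q-1}$, and its marginals have bounded sixth moments. For $k\ge2\mathsf d$, the estimate above with $m=2p$ gives
\[
\E\max_{j\le k}|X_j|^2\le C\mathsf d\,(1+d^{-1/2}k^{1/(2p)})\le C\sqrt{k\mathsf d}.
\]
By (A3) and (A2), $\E\|\sum_{j\le k}(X_jX_j^\top-I)\|\le C(\sqrt{k\mathsf d}+\mathsf d)$. The left side increases with $k$, so this holds for all $k$. Now write
\[
\bA_q\bA_q^\top-|a|^2I=\int_0^{\max_ja_j^2}\sum_{j:\,a_j^2>x}(X_jX_j^\top-I)\,dx .
\]
The number of terms in the sum integrates to $|a|^2$. The Cauchy--Schwarz inequality gives the claim for $m=1$, and (A2) gives it for all $m$.
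\end{proof}

\begin{lemma}\label{lem:stein}
Let $\bY=(\sqrt{s_k}\,T_k+G_k)_{1\le k\le q}$ with $s_k\ge0$. Let $\vartheta>1$, and let $\bY'$ be the same observation with each $s_k$ multiplied by $\vartheta$. For $\chi\in\{0,1\}$,
\[
\E\big\|\E[T_q-\chi\sqrt{s_q}\,G_q\mid\bY]\big\|_*\le C_\vartheta\sqrt{d\max_ks_k}\;\E\sup_u\Big|\E\big[\bA_q\bA_q^\top-\chi I\mid\bY'\big]u^{\otimes(q-1)}\Big| .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_k=q^{-1}\sum_{j,i}(\partial_{ji}T_q)(\partial_{ji}T_k)^\top$, where $\partial_{ji}=\partial/\partial W_{ji}$. The tensor $T_q$ lies in the $q$-th Wiener chaos of $W$. Integrating by parts first in $W$ and then in the $G_k$, we get for every smooth test function $\varphi$
\[
\E[T_q\,\varphi(\bY)]=\sum_k\sqrt{s_k}\,\E[\Gamma_k\nabla_k\varphi(\bY)]=\sum_k\sqrt{s_k}\,\E[\Gamma_kG_k\,\varphi(\bY)] .
\]
Put $\Theta_k=\Gamma_k-\chi\delta_{kq}I$. The conditional expectation in the statement is then $\sum_k\sqrt{s_k}\,\E[\Theta_kG_k\mid\bY]$. By (A8), Jensen's inequality and (A1), its expected norm is at most
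\[
C_\vartheta\sqrt d\,\sum_k\sqrt{s_k}\;\E\sup_u\big|\E[\Theta_k^\top\mid\bY']\,u^{\otimes q}\big| .
\]
Finally, \eqref{eq:der} gives $\Theta_k^\top u^{\otimes q}=\sqrt{k/q}\,\Sym(u\otimes y_{k-1})$, where $y_{k-1}$ is the block of order $k-1$ of $(\bA_q\bA_q^\top-\chi I)u^{\otimes(q-1)}$.
\end{proof}

We shall move between laws along paths. Let $X_\theta$ be a linear combination of two integrable random tensors, with coefficients smooth in $\theta$, and let $R$ be a random variable. Then the conditional laws of $X_{\theta_0}$ and $X_{\theta_1}$ given $R$ can be coupled with expected $\|\cdot\|_*$-distance at most
\begin{equation}\label{eq:path}
\int_{\theta_0}^{\theta_1}\E\big\|\E[\dot X_\theta\mid X_\theta,R]\big\|_*\,d\theta .
\end{equation}
To see this, differentiate $\E[\varphi(X_\theta)\mid R]$ for a smooth $\varphi$ that is $1$-Lipschitz for $\|\cdot\|_*$, and use Kantorovich--Rubinstein duality.

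\begin{proof}[Proof of Proposition \ref{prop:crit}]
Let $X_{q,\theta}=\cos\theta\,T_q+\sin\theta\,G_q$ and $s_q=\cot^2\theta$. Then
\[
X_{q,\theta}=\sin\theta\,(\sqrt{s_q}\,T_q+G_q),\qquad\dot X_{q,\theta}=-\sin\theta\,(T_q-\sqrt{s_q}\,G_q).
\]

(i) By homogeneity, assume $|a|^2+\rho_q=1$. Apply \eqref{eq:path} on $[0,\pi/2]$ with trivial $R$. By Lemma \ref{lem:stein}, with $s_k=0$ for $k<q$, and by Lemma \ref{lem:cov}, the integrand is at most $C\sqrt d$. Also $\E\|G_q\|_*\le C\sqrt d$ by (A1).

(ii) For $q<p$ we have $\rho_q\le\rho_p/d$, so $\eta_q(s)\to0$ by Lemma \ref{lem:cov}. Fix $\eps>0$ and put $\widetilde T_q=X_{q,\eps}$. By (i), $\E\|T_q-\widetilde T_q\|_*\le C\eps\sqrt d$.

Apply \eqref{eq:path} on $[\eps,\pi/2]$ with $R=(\widetilde T_1,\dots,\widetilde T_{q-1})$, and use Lemma \ref{lem:stein} with $\vartheta=2$. The observation $\bY'$ can be obtained from $\bY_s$, with $s=2\cot^2\eps$, by adding noise and discarding components. By Jensen's inequality, the integrand is at most $C_\eps\sqrt d\,\eta_q(s)=o(\sqrt d)$.

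We thus obtain a standard Gaussian tensor $G_q'$, independent of $R$, with $\E\|\widetilde T_q-G_q'\|_*=o(\sqrt d)$. We take it to be a function of $\widetilde T_1,\dots,\widetilde T_q$ and of fresh randomness. Then $G_1',\dots,G_p'$ are independent. Let $\eps\to0$.

(iii) Lemma \ref{lem:cov} gives $\eta_p(s)\to0$, so (ii) applies.
\end{proof}

\subsection{Rare events and large neurons}\label{sec:rare}

The next lemma says that an event of probability $e^{-\kappa}$ can be made typical at an information cost of about $\kappa$.

\begin{lemma}\label{lem:amp}
Let $n\le d^p$ and $|a|^2+\rho_p=O(1)$, and fix $0<s<s'$. Let $\mathcal E$ be an event determined by $(W,\bY_s)$ with $\Pp(\mathcal E)\ge e^{-\kappa}$, where $1\le\kappa\le d\log^2d$. Jointly with $(W,\bY_{s'})$, one can construct a pair $(W^*,\bY^*)$ having the law of $(W,\bY_s)$ given $\mathcal E$, and a variable $S$, with the following properties, uniformly in $\mathcal E$.
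\begin{itemize}
\item[(a)] With probability $1-o(1)$ we have $S=\bY^*$ and, for all $q\le p$ and all $a'$ with $|a_j'|\le|a_j|$,
\[
|W^*-W|^2+\Big|\sum_ja_j'\big(\bh_q(W_j^*)-\bh_q(W_j)\big)\Big|^2\le\kappa\log^Cd .
\]
\item[(b)] $I(W;S\mid\bY_{s'})\le\kappa\log^Cd$. If the construction is made for $k$ such events, independently given $(W,\bY_{s'})$, then $I(W;S_1,\dots,S_k\mid\bY_{s'})\le k\kappa\log^Cd$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\bY_s=\beta\bY_{s'}+\gamma z$, where $\beta^2=s/s'$, $\gamma^2=1-\beta^2$, and $z$ is an independent standard Gaussian vector. Let $\omega$ consist of $W$ and the noise in $\bY_{s'}$. Let $(\omega^*,z^*)$ have the law of $(\omega,z)$ given $\mathcal E$. Its relative entropy with respect to the Gaussian law is at most $\kappa$. By the chain rule and (A6), we can couple $\omega$ and $\omega^*$ with $\E|\omega-\omega^*|^2\le2\kappa$. We then draw $z^*$ from its law given $\omega^*$. The relative entropy $H$ of this conditional law satisfies $\E H\le\kappa$.

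Let $\mathcal G$ be the event on which $|\omega-\omega^*|^2\le\kappa\log d$, $\|\bA_p\|\le\log d$, and the last bound of Lemma \ref{lem:cov} holds. It has probability $1-o(1)$. Put $\Delta=W^*-W$ and expand $\bh_q(W_j+\Delta_j)$ using \eqref{eq:der}. On $\mathcal G$, the term of order one in the sum in (a) has norm at most $C\|\bA_p\|\,|\Delta|$. The term of order $k\ge2$ has norm at most
\[
C\max_j|a_j|\,d^{(q-k)/2}\sum_j|\Delta_j|^k\le C|\Delta|\,(|\Delta|/\sqrt d)^{k-1}.
\]
This proves the inequality in (a) on $\mathcal G$.

We have $\bY^*=\beta\bY_{s'}+\gamma(z^*+y)$, where $y=\beta\gamma^{-1}(\bY_{s'}(\omega^*)-\bY_{s'}(\omega))$. On $\mathcal G$, $|y|^2\le\kappa\log^Cd$. Define
\[
S=\beta\bY_{s'}+\gamma(z^*+y\mathbf 1_{\mathcal G}).
\]
Given $(\omega,\omega^*)$, the mean of $z^*$ has squared norm at most $2H$. So the law of $z^*+y\mathbf 1_{\mathcal G}$ has relative entropy at most $2H+|y|^2\mathbf 1_{\mathcal G}$. By convexity, the law of $S$ given $\omega$ has expected relative entropy at most $\kappa\log^Cd$ with respect to the Gaussian law with mean $\beta\bY_{s'}$ and covariance $\gamma^2I$. This reference law depends only on $\bY_{s'}$, and relative entropies add over conditionally independent variables. This gives (b).
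\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
Consider first a single neuron $w$ with $a_1^2=d/N$. We claim that, for $s<\lambda_p^2$, $\delta>0$ and all large $d$, every unit vector $u=u(\bY_s)$ satisfies
\begin{equation}\label{eq:one}
\Pp(w\cdot u>\delta\sqrt d)\le e^{-\log^2d}.
\end{equation}
Suppose not, and choose $s<s'<s''<\lambda_p^2$. Along a subsequence, Lemma \ref{lem:amp} gives $S$ with $I(w;S\mid\bY_{s'})=o(d)$, such that $w\cdot u(S)\ge\delta\sqrt d/2$ with probability $1-o(1)$. Hence $\E\langle T_p,u(S)^{\otimes p}\rangle\ge((\delta/2)^p-o(1))\sqrt d$.

On the other hand, $\E|\bT|^2=d+o(d)$. By (A9) and (A5), $I(w;\bY_x)=xd/2+o(d)$ for $x=s',s''$. The first inequality in (A7), with $\eps=s''-s'$, then gives $\mmse(\bT\mid\bY_{s'},S)\ge d-o(d)$. So $\E|\E[\bT\mid\bY_{s'},S]|^2=o(d)$, a contradiction.

We return to the proposition. Apply \eqref{eq:path} to $X_\theta=G_p+\theta T_p$ for $0\le\theta\le1$. The integrand is $O(\sqrt d)$ by Proposition \ref{prop:crit}(i), so it is enough to show that it is $o(\sqrt d)$ for each $\theta\in(0,1)$. Fix $\theta'\in(\theta,1)$. Lemma \ref{lem:stein} with $\chi=0$, followed by Jensen's inequality, bounds the integrand by
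\[
C\sqrt d\;\E\Big[\|\bA_p\|\Big(\sum_ja_j^2\,h_{p-1}(W_j\cdot u)^2\Big)^{1/2}\Big],
\]
where $u=u(X_{\theta'})$ attains the supremum in that lemma.

There is $s<\lambda_p^2$ with $\theta'^2a_j^2\le sd/N$ for all $j$ and all large $d$. So $X_{\theta'}$ can be simulated from the single-neuron observation of $W_j$ and independent randomness. By \eqref{eq:one} and a union bound, $\delta:=\max_j|W_j\cdot u|/\sqrt d$ tends to zero in probability. By (A4), with probability $1-o(1)$ the sum above is at most
\[
C\rho_p\,\delta^{2p-4}+C|a|^2\log^{p-1}d .
\]
Thus it tends to zero in probability. It is also bounded by $\|\bA_p\|^2$, which has bounded moments by Lemma \ref{lem:cov}. So the expectation tends to zero.
\end{proof}

\subsection{Bounding the posterior mean of the weights}\label{sec:cav}

In this section and the next we assume the hypotheses of Proposition \ref{prop:eta}. Put
\[
r=p-1,\qquad N'=\tbinom d{p-1},\qquad N''=\tbinom d{p-2},\qquad Y_s^\circ=\sqrt s\,T_p^\circ+G_p^\circ .
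\]
Then $N$ is of order $nd$, and $N'/n\to p/\alpha\le p$.

\begin{proposition}\label{prop:mean}
For every $s$, and every sequence of random variables $S$ with $I(W;S\mid Y_s^\circ)=o(N)$,
\[
\E\big|\E[W\mid Y_s^\circ,S]\big|^2=o(N).
\]
\end{proposition}

For the proof we add a weak direct observation of $W$. Let $t\ge0$, let $\Xi$ be an independent standard Gaussian matrix, and set
\begin{gather*}
D=(Y_s^\circ,\ \sqrt t\,W+\Xi),\qquad\omega=(W,G_p^\circ,\Xi),\qquad\widehat W=\E[W\mid D],\\
m_j=\E\widehat W_{j1}^2\in[0,1],\qquad\mu_k=\frac1n\sum_jm_j^k .
\end{gather*}
The law of $(W,\widehat W)$ is invariant under permutations and sign changes of the columns. It is also invariant under permutations of rows that have the same sign $v_j$.

We call $S$ \emph{negligible} if $I(W;S\mid D)=o(N)$. We call $D$ \emph{stable} if the following two properties hold.
\begin{itemize}
\item[(S1)] For every negligible $S$ we have $\E|\E[W\mid D,S]-\widehat W|^2=o(N)$.
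\item[(S2)] If $I(\omega;S)=o(N)$, there is a copy $(W^*,\widehat W^*)$ of $(W,\widehat W)$, independent of $S$, such that $\E|W-W^*|^2+\E|\widehat W-\widehat W^*|^2=o(N)$.
\end{itemize}

\begin{lemma}\label{lem:stable}
Fix $\tau>0$ and let $t=\tau s$. Suppose that $e_d(s):=N^{-1}\mmse(W\mid D)$ converges for every $s$. Then $D$ is stable at each continuity point $s>0$ of the limit.
\end{lemma}

\begin{proof}
The functions $e_d$ are nonincreasing. For negligible $S$ and $\eps>0$, (A7) gives
\[
N^{-1}\mmse(W\mid D,S)\ge e_d(s+\eps/\tau)-o(1).
\]
Letting $\eps\to0$ and using Pythagoras' identity, we get (S1).

For (S2), (A6) gives a copy $\omega^*$ of $\omega$, independent of $S$, with $\E|\omega-\omega^*|^2=o(N)$. Stars will denote functions of $\omega^*$. We first show that $\E|D-D^*|^2=o(N)$. Let $\Delta=T_p^\circ-T_p^{*\circ}$ and $f(u)=\langle\Delta,u^{[p]}\rangle$. Colour the coordinates independently and uniformly with $p$ colours, and let $u^{(i)}$ be the part of $u$ of colour $i$. Then $f(u)$ is a constant multiple of the average of $\langle T_p-T_p^*,u^{(1)}\otimes\dots\otimes u^{(p)}\rangle$. By (A1), (A2) and Proposition \ref{prop:crit}(i), $\|f\|_\infty=O(\sqrt d)$ in $L^4$. Moreover,
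\[
|\Delta|^2=\frac1{\sqrt n}\sum_jv_j\big(f(W_j)-f(W_j^*)\big)\le C\|f\|_\infty\max_j(|W_j|+|W_j^*|)^{p-1}\,|W-W^*| .
\]
The right side has expectation $o(N)$, as required.

Choose $\eps\to0$ so slowly that $\E|D-D^*|^2=o(\eps^2N)$. Let $S'=D^*+\eps z$, with fresh standard Gaussian noise $z$. By (A5), $S'$ is negligible. It is also an observation of $W^*$ of the same type as $D^*$, with parameter $s/(1+\eps^2)$. By continuity at $s$, the estimator $\overline W=\E[W^*\mid S']$ satisfies
\[
\E|\overline W-W^*|^2=Ne_d(s)+o(N).
\]
Since $\overline W$ is a function of $(D^*,z)$, Pythagoras' identity gives $\E|\overline W-\widehat W^*|^2=o(N)$. The display also holds with $W$ in place of $W^*$, and $\overline W$ is a function of $S'$. So (S1) and Pythagoras' identity give $\E|\overline W-\widehat W|^2=o(N)$.
\end{proof}

In the next two lemmas, $D$ is stable, $S$ is negligible, and $W'$ is a conditionally independent copy of $W$ given $(D,S)$. We work on the event where \eqref{eq:good} of (A4) holds for $W$, $W'$ and $\widehat W$. Its complement has probability smaller than any power of $d$, and does not affect our estimates.

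\begin{lemma}\label{lem:over}
Let $(U,U')$ be one of the pairs $(W,W')$, $(W,\widehat W)$, $(\widehat W,\widehat W)$. Put $\ell_j=m_j$ if $U=\widehat W$ and $\ell_j=1$ otherwise, and define $\ell_j'$ from $U'$ in the same way. Let $\delta_k=\max_{j\ne k}|U_j\cdot U_k'|/d$. Then
\begin{gather}
\frac1n\sum_k\E\Big[\Big|\frac{U_k\cdot U_k'}d-m_k\Big|+\delta_k\Big]\to0,\label{eq:macro}\\
\frac1{n^2}\sum_{j\ne k}\Big|\frac1{N'}\E\big\langle U_j^{[r]},(U_k')^{[r]}\big\rangle^2-(\ell_j\ell_k')^r\Big|\to0.\label{eq:bulk}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Proof of \eqref{eq:macro}.} Let $\Pi$ be any random $n\times n$ matrix with entries in $\{0,\pm1\}$ and at most one nonzero entry in each row and column. Its entropy is at most $n\log(2n+1)=o(N)$, so $(S,W',\Pi)$ is negligible. Apply (S1) to $W$, and then to $W'$, noting that $(W',D)$ has the law of $(W,D)$. This gives
\[
\E\langle U,\Pi U'\rangle=\E\langle\widehat W,\Pi\widehat W\rangle+o(N).
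\]
By (S2), we may replace $\widehat W$ on the right by a copy independent of $\Pi$. For $j\ne k$, let $\mathcal J=\{l\ne j:v_l=v_k\}$. By symmetry,
\[
\E\,\widehat W_j\cdot\widehat W_k=\frac1{|\mathcal J|}\,\E\,\widehat W_j\cdot\sum_{l\in\mathcal J}W_l=O(d/\sqrt n).
\]
Hence
\begin{equation}\label{eq:Pi}
\E\langle U,\Pi U'\rangle=d\sum_km_k\,\E\Pi_{kk}+o(N).
\end{equation}
Taking $\Pi$ diagonal, with the signs of $U_k\cdot U_k'/d-m_k$, handles the first term in \eqref{eq:macro}.

Now fix $\delta>0$. For each $k$ with $\delta_k>\delta$, choose an index $j(k)$ attaining the maximum. By \eqref{eq:good}, each $j$ is chosen at most $C\delta^{-2}$ times. Keep one $k$ for each chosen $j$, and put the sign of $U_j\cdot U_k'$ in position $(j,k)$. This defines a matrix $\Pi$ with zero diagonal and $\langle U,\Pi U'\rangle\ge C^{-1}\delta^3d\,\#\{k:\delta_k>\delta\}$. By \eqref{eq:Pi}, the expected number of such $k$ is $o(n)$. Since $\delta_k\le C$, this proves \eqref{eq:macro}.

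\emph{Proof of \eqref{eq:bulk}.} Put $\zeta_{jk}=U_j\cdot U_k'/\sqrt d$ and $\varrho_{jk}=d^{-1}\sum_i(U_{ji}U_{ki}')^2$. The inner product in \eqref{eq:bulk} is an elementary symmetric polynomial in the numbers $U_{ji}U_{ki}'$. Their power sums of order at most $p$ are $O(d)$, by \eqref{eq:good}. Newton's identities therefore give
\begin{equation}\label{eq:newton}
r!\,d^{-r/2}\big\langle U_j^{[r]},(U_k')^{[r]}\big\rangle=\varrho_{jk}^{r/2}H_r\big(\zeta_{jk}/\sqrt{\varrho_{jk}}\big)+O\big(d^{-1/2}(1+|\zeta_{jk}|)^r\big),
\end{equation}
where the main term is a polynomial in $(\zeta_{jk},\varrho_{jk})$. They also give, for $q\le p$,
\begin{equation}\label{eq:newton2}
\tbinom dq^{-1}\big\langle U_j^{[q]},(U_k')^{[q]}\big\rangle=(U_j\cdot U_k'/d)^q+O(1/d).
\end{equation}
By \eqref{eq:tail} of (A4),
\[
\frac1n\sum_{j\ne k}|\zeta_{jk}|^{2r}\mathbf 1_{|\zeta_{jk}|>L}\le C\delta_k^{2r-2}+CL^{-2}.
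\]
Since $r\ge2$, \eqref{eq:macro} shows that $|\zeta_{jk}|^{2r}$ is uniformly integrable for a uniformly chosen pair $j\ne k$. If $\zeta$ is centred Gaussian with variance $\varrho$, the square of the main term in \eqref{eq:newton} has mean $r!\varrho^r$. So it remains to prove two statements, both on average over $(j,k)$:
\begin{itemize}
\item $\E|\varrho_{jk}-\ell_j\ell_k'|\to0$;
\item the law of $\zeta_{jk}$ approaches the centred Gaussian law of variance $\ell_j\ell_k'$, uniformly over test functions bounded in $C^3$.
\end{itemize}

Fix a set $\mathcal K$ of $d$ indices. Let $S'$ be the $d\times d$ matrix $(U_k')_{k\in\mathcal K}$ plus independent Gaussian noise of variance $1/d$ per entry. By (A5), $I(\omega;S')\le d^2\log d=o(N)$. By (S2), there is a copy $U^*$ of $U$, independent of $S'$, with $\E|U-U^*|^2=o(nd)$. This is uniform in $\mathcal K$, since it holds for every sequence of sets. Define $\zeta^*_{jk}$ and $\varrho^*_{jk}$ from the pair $(U_j^*,S_k')$. Since $\E\|S'\|^2=O(d)$,
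\[
\frac1{nd}\sum_j\sum_{k\in\mathcal K}\E|\zeta_{jk}-\zeta_{jk}^*|\le\frac{\E\big[|U-U^*|\,\|S'\|\big]+C\sqrt{nd}}{d\sqrt n}\to0 .
\]
The same holds for $\varrho_{jk}-\varrho_{jk}^*$ by H\"older's inequality, because all entries have bounded moments.

The coordinates of $U_j^*$ are exchangeable and independent of $S_k'$. Hence
\[
\varrho_{jk}^*=d^{-2}|U_j^*|^2|S_k'|^2+O(d^{-1/2})\quad\text{in }L^2 .
\]
Their signs are independent and uniform. So, given their absolute values and $S'$, the variable $\zeta_{jk}^*$ is a Rademacher sum with variance $\varrho_{jk}^*$. The sum of the third absolute moments of its terms has mean $O(d^{-1/2})$, and Lindeberg's replacement argument applies. Finally, $|U_j|^2/d-\ell_j$ and $|U_k'|^2/d-\ell_k'$ tend to zero on average, by \eqref{eq:macro} or by the law of large numbers. Averaging over $\mathcal K$ proves both statements.
\end{proof}

Let $A$ be the $N'\times n$ matrix with columns $v_jW_j^{[r]}/\sqrt n$. It is a submatrix of $\bA_p$, so $\|A\|$ has bounded moments. Put $\widehat A=\E[A\mid D]$ and $\widetilde A=A-\widehat A$.

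Consider a $(W,D)$-measurable matrix $\Theta$ with $O(n)$ rows and columns. We call it \emph{unpredictable} if $\|\Theta\|$ has bounded moments of all orders and $\E|\E[\Theta\mid D,S]|^2=o(n)$ for every negligible $S$. By H\"older's inequality, this property is preserved under multiplication by $D$-measurable matrices whose operator norms have bounded moments.

\begin{lemma}\label{lem:unp}
We have $\E|\widehat A|^2=N'\mu_r+o(n)$, and $\widetilde A$ is unpredictable. For deterministic, uniformly bounded $c_1,\dots,c_n$, the matrix
\[
\widetilde A\diag(c)\widetilde A^\top-\bar c\,I,\qquad\text{where }\ \bar c=\frac1n\sum_jc_j(1-m_j^r),
\]
is unpredictable.
\end{lemma}

\begin{proof}
Let $A'$ and $\check A$ be defined like $A$, from $W'$ and $\widehat W$ respectively. By \eqref{eq:macro} and \eqref{eq:newton2}, each of $\E\langle A,A'\rangle$, $\E\langle A,\check A\rangle$ and $\E|\check A|^2$ equals $N'\mu_r+o(n)$. Hence $\E|\E[A\mid D,S]-\check A|^2=o(n)$. This includes the case of trivial $S$, and the first two claims follow.

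Let $\Delta=\E[A\diag(c)A^\top\mid D,S]-\check A\diag(c)\check A^\top$. In terms of columns,
\[
\E|\Delta|^2=\sum_{j,k}c_jc_k\,\E\big[\langle A_j,A_k'\rangle^2-2\langle A_j,\check A_k\rangle^2+\langle\check A_j,\check A_k\rangle^2\big].
\]
The terms with $j=k$ sum to $o(n)$, by \eqref{eq:macro} and \eqref{eq:newton2}. The others sum to $N'\bar c^{\,2}+o(n)$, by \eqref{eq:bulk}. Also $\E\tr\Delta=N'\bar c+o(n)$. Therefore $\E|\Delta-\bar cI|^2=o(n)$.

By the first paragraph, $\E[\widetilde A\diag(c)\widetilde A^\top\mid D,S]$ differs from $\Delta$ by $o(n)$ in expected trace norm. So it also differs from $\bar cI$ by $o(n)$ in expected trace norm. We conclude with the inequality $|\Theta|^2\le\|\Theta\|\,\|\Theta\|_{\rm tr}$ and H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
Let $s_0$ be the parameter in the statement, fix $\tau>0$, and start from any subsequence. By Helly's theorem we may assume that the functions $e_d$ converge pointwise. We may assume the same for the model with $d+1$ columns and the same $n$ and $v$. By Lemma \ref{lem:stable}, both models are stable for some $s\in(s_0,s_0+1)$, with $t=\tau s$. We shall prove that
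\begin{equation}\label{eq:goal}
\limsup\mu_1\le t(1+s).
\end{equation}
This is enough. Indeed, realize $Y_{s_0}^\circ$ as a noisy function of $D$, with $S$ independent of $D$ given $(W,Y_{s_0}^\circ)$. Then $(Y_{s_0}^\circ,S)$ is negligible. By (S1), $\E|\E[W\mid Y_{s_0}^\circ,S]|^2\le nd\,\mu_1+o(N)$, and $\tau$ is arbitrary.

\emph{Step 1: one new column.} Append to $W$ a standard Gaussian column $g\in\R^n$. The new observations are
\[
y=\sqrt s\,Ag+z,\qquad x=\sqrt t\,g+\xi,
\]
with standard Gaussian noises $z$ and $\xi$. Let $\hat g,\hat z,\hat\xi$ be the conditional means given $D_1=(D,y,x)$. The pair $(y,x)$ carries information $O(n)$, so it is negligible. By (S1) and the exchangeability of the $d+1$ columns,
\begin{equation}\label{eq:same}
\sum_j|\E\hat g_j^2-m_j|=o(n).
\end{equation}
In particular, adding a column changes each $\mu_k$ by $o(1)$.

We write $\approx$ for equality up to an error of mean square $o(n)$. If $\Theta$ is unpredictable, then (A8) gives $\E[\Theta z\mid D_1]\approx0$ and $\E[\Theta\xi\mid D_1]\approx0$, because the less noisy versions of $(y,x)$ are still negligible.

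Given $(W,D)$, the Gaussian vector $g-\sqrt sA^\top z-\sqrt t\,\xi$ is uncorrelated with $(y,x)$. So its conditional mean given $(W,D_1)$ is zero. We use this fact as it stands, and also after multiplication by $\widetilde A$. Both $\widetilde A$ and $\widetilde AA^\top-(1-\mu_r)I$ are unpredictable, by Lemma \ref{lem:unp}. Hence
\begin{equation}\label{eq:lin1}
\hat g\approx\sqrt s\,\widehat A^\top\hat z+\sqrt t\,\hat\xi,\qquad\E[\widetilde Ag\mid D_1]\approx\sqrt s\,(1-\mu_r)\hat z .
\end{equation}
Put $b=1+s(1-\mu_r)$. Taking conditional means in the definitions of $y$ and $x$, we get
\begin{equation}\label{eq:lin2}
y\approx\sqrt s\,\widehat A\hat g+b\hat z,\qquad x=\sqrt t\,\hat g+\hat\xi .
\end{equation}

Let $\iota_k$ be the second moment of the posterior mean of one entry of $G_p^\circ$, in the model with $k$ columns. Then $\E|\hat z|^2=N'\iota_{d+1}$. We also have $\E\langle y,\hat z\rangle=N'$ and $\E\langle\hat g,\hat\xi\rangle=\sqrt t\,(n-\E|\hat g|^2)$. Take the inner product of the first relation in \eqref{eq:lin2} with $\hat z$, and use \eqref{eq:lin1}. The result is
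\begin{equation}\label{eq:trace}
\mu_1-t(1-\mu_1)=\frac p\alpha\,(1-b\,\iota_{d+1})+o(1).
\end{equation}
The model with $d+1$ columns is also stable, so \eqref{eq:trace} holds with $\iota_{d+2}$ as well.

\emph{Step 2: a linear estimator.} Define the $D$-measurable matrices
\[
Q=\Big((1+t)I+\frac sb\widehat A^\top\widehat A\Big)^{-1},\qquad P=\frac{\sqrt s}b\,Q\widehat A^\top,\qquad K=I-Q .
\]
Their operator norms are bounded by a constant. Solving \eqref{eq:lin1} and \eqref{eq:lin2} gives
\[
\hat g\approx\check g:=Py+\sqrt t\,Qx .
\]
Let $M=\E[\check gg^\top\mid W,D]$ and $R=\E[\check g\check g^\top\mid W,D]$. Then $M=\sqrt sPA+tQ$ and $R=MM^\top+PP^\top+tQ^2$. The identities $\sqrt sP\widehat A+tQ=K$ and $K^2+bPP^\top+tQ^2=K$ give
\begin{align*}
M-K&=\sqrt s\,P\widetilde A,\\
R-K&=\sqrt s\,\big(P\widetilde AK+K\widetilde A^\top P^\top\big)+sP\big(\widetilde A\widetilde A^\top-(1-\mu_r)I\big)P^\top .
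\end{align*}
Both differences are unpredictable. The signs of their diagonal entries are negligible, and conditioning on these signs gives
\begin{equation}\label{eq:diag}
\sum_j\E\big[|M_{jj}-K_{jj}|+|R_{jj}-K_{jj}|\big]=o(n).
\end{equation}
Since $\E R_{jj}=\E\check g_j^2$, we deduce from \eqref{eq:same} that $\sum_j|\E K_{jj}-m_j|=o(n)$.

\emph{Step 3: two new columns.} Append two independent columns $g^1,g^2$ to $W$, and form $\check g^1,\check g^2$ as in Step 2. The entries that involve both new columns are observed as
\[
y^{12}=\sqrt s\,B(g^1\circ g^2)+z^{12}\in\R^{N''},
\]
where $B$ has columns $B_j=v_jW_j^{[p-2]}/\sqrt n$. Define $\check B$ in the same way from $\widehat W$, and put $\psi=\check B(\check g^1\circ\check g^2)$. The pairs $(g^1,\check g^1)$ and $(g^2,\check g^2)$ are independent given $(W,D)$. Therefore
\[
\E\langle\psi,B(g^1\circ g^2)\rangle=\E\sum_{j,k}M_{jk}^2\langle\check B_j,B_k\rangle,\qquad
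\E|\psi|^2=\E\sum_{j,k}R_{jk}^2\langle\check B_j,\check B_k\rangle .
\]
We have $\sum_kM_{jk}^2\le\|M\|^2$ and $\sum_kR_{jk}^2\le\|R\|^2$. So \eqref{eq:macro} and \eqref{eq:newton2}, with $q=p-2\ge1$, show that the terms with $j\ne k$ contribute $o(N'')$. By \eqref{eq:macro} and \eqref{eq:diag}, both expressions then equal
\[
\frac{N''}n\sum_jm_j^{p-2}\,\E K_{jj}^2+o(N''),
\]
which is at least $N''(\mu_p-o(1))$ by Jensen's inequality. The noise $z^{12}$ is independent of $\psi$ and of the weights. Hence
\[
\E|y^{12}-\sqrt s\,\psi|^2\le N''\big(1+s(1-\mu_p)+o(1)\big),\qquad\E\langle y^{12}-\sqrt s\,\psi,z^{12}\rangle=N'' .
\]
The vector $y^{12}-\sqrt s\psi$ is observed, so in the last identity we may replace $z^{12}$ by its posterior mean. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fisher}
\iota_{d+2}\ge\frac1{1+s(1-\mu_p)}-o(1).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:trace}, \eqref{eq:fisher} and $\alpha\ge1$,
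\[
\mu_1-t\le\frac{s\,p\,(\mu_{p-1}-\mu_p)}{1+s(1-\mu_p)}+o(1).
\]
For $m\in[0,1]$ and $p\ge3$, the inequality of arithmetic and geometric means gives
\[
1+m+\dots+m^{p-1}\ge pm^{(p-1)/2}\ge pm^{p-2}.
\]
Thus $p(m^{p-1}-m^p)\le m-m^{p+1}$. Averaging over the $m_j$ and using $\mu_{p+1}\ge\mu_1\mu_p$, we get $p(\mu_{p-1}-\mu_p)\le\mu_1(1-\mu_p)$. So $\mu_1-t\le\frac s{1+s}\mu_1+o(1)$, which is \eqref{eq:goal}.
\end{proof}

Proposition \ref{prop:mean} and (A6) show that $D$ is stable also for $t=0$ and every $s$, with $\mu_1\to0$. In that case Lemma \ref{lem:unp} gives $\E|\widehat A|^2=o(n)$, and therefore:
\begin{equation}\label{eq:zero}
\text{for $t=0$, if the $c_j$ are bounded and $\textstyle\sum_jc_j=o(n)$, then $A\diag(c)A^\top$ is unpredictable.}
\end{equation}

\subsection{Bounding $\eta_p(s)$}\label{sec:eta}

We now prove Proposition \ref{prop:eta}. For a function $f$ on $\R$ and a fixed $u\in\Sph$, put
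\[
\Phi^f(W,u)=\frac1n\sum_j\Big(f(W_j\cdot u)\,\bh_{<p}(W_j)-\E\big[f(W_j\cdot u)\,\bh_{<p}(W_j)\big]\Big).
\]
Then $\eta_p(s)=\E\sup_u|\E[\Phi^{h_r}(W,u)\mid\bY_s]|$. Note that $\bY_s$ consists of $Y_s^\circ$ and $O(d^{p-1})$ further entries. By (A5), these carry information $o(N)$.

\emph{Step 1: no neuron can be located.} We claim that, for every choice of unit vectors $u=u(\bY_s)$,
\begin{equation}\label{eq:none}
\max_j|W_j\cdot u|/\sqrt d\to0\quad\text{in probability.}
\end{equation}
Suppose not. After passing to a subsequence, and possibly changing the sign of $u$, there are $\delta>0$ and an index $j$ with $\Pp(W_j\cdot u>\delta\sqrt d)\ge\delta/n$. By symmetry, this holds for all indices with the same sign $v_j$. They form a set $\mathcal J$ of size $n/2+o(n)$.

Apply Lemma \ref{lem:amp} to each of these events, with $\kappa=\log^2d$ and $s'=2s$. We obtain $S=(S_j)_{j\in\mathcal J}$ with $I(W;S\mid\bY_{2s})\le n\log^Cd=o(N)$ and
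\[
\sum_{j\in\mathcal J}\E\,W_j\cdot u(S_j)\ge(\delta/2-o(1))\,n\sqrt d .
\]
The left side is at most $\sqrt n\,(\E|\E[W\mid\bY_{2s},S]|^2)^{1/2}$, which is $o(n\sqrt d)$ by Proposition \ref{prop:mean}. This contradiction proves \eqref{eq:none}.

In Steps 2 and 3, $f$ is smooth and bounded, with bounded derivative and zero Gaussian mean.

\emph{Step 2: a fixed direction.} We claim that, for every $s$,
\begin{equation}\label{eq:fixed}
I(W;S\mid\bY_s)=o(n)\quad\Longrightarrow\quad\E\big|\E[\Phi^f(W,e_d)\mid\bY_s,S]\big|^2\to0 .
\end{equation}
Let $g$ be the last column of $W$, and build $A$ from the other $d-1$ columns. The vector $\Phi^f(W,e_d)$ consists of $n^{-1/2}\Psi$, where $\Psi=A(v\circ f(g))$, and of $O(d^{p-2})$ further coordinates. Each of those is centred with variance $O(1/n)$, so they can be ignored.

The observation $\bY_s$ consists of the entries $O$ that do not involve $g$, the vector $y=\sqrt sAg+z$, and $O(d^{p-2})=o(n)$ further entries. We include the last ones in $S$. Let $y'=\sqrt\eps\,\Psi+z'$ with fresh noise $z'$. By (A7),
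\[
\E|\E[\Psi\mid O,y,S]|^2\le\E|\E[\Psi\mid O,y,y']|^2+o(n).
\]
Let $\phi$ be the bounded solution of Stein's equation $x\phi(x)-\phi'(x)=f(x)$. Integrating by parts in $g$, and then in $z$ and $z'$, we get
\[
\E[\Psi\mid O,y,y']=\E\Big[\sqrt s\,A\diag(c)A^\top z+\sqrt\eps\,A\diag(c')A^\top z'\,\Big|\,O,y,y'\Big],
\]
where $c_j=v_j\phi(g_j)$ and $c_j'=\phi(g_j)f'(g_j)$. The second term has mean square at most $C\eps n$.

By (A8), the first term has mean square at most $2s\,\E|\E[A\diag(c)A^\top\mid O,y^\sharp,y',g]|^2$, where $y^\sharp$ is a version of $y$ with parameter $2s$. With probability $1-o(1)$ we have $|g|^2\le2n$ and $\sum_jc_j=o(n)$. Fix such a $g$. Then $(O,y^\sharp,y')$ consists of the observation $Y_s^\circ$ of the first $d-1$ columns, together with information $O(n)$. So \eqref{eq:zero} applies, and the first term has mean square $o(n)$. Letting $\eps\to0$ proves \eqref{eq:fixed}.

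\emph{Step 3: all directions.} We claim that
\begin{equation}\label{eq:all}
\E\sup_u\big|\E[\Phi^f(W,u)\mid\bY_s]\big|\to0 .
\end{equation}
Both the size and the Lipschitz constant of $u\mapsto\Phi^f(W,u)$ are bounded by
\[
\Lambda=C(1+\|\bA_p\|)(1+\|W\|/\sqrt n),
\]
which has bounded moments. The sphere has a $1/d$-net with at most $(3d)^d$ points, and the model is rotation invariant. So it is enough to show that, for fixed $\delta,\Lambda_0>0$ and all large $d$, the event
\[
\mathcal E=\Big\{\big|\E[\Phi^f(W,e_d)\mid\bY_s]\big|>\delta,\quad\E[\Lambda^2\mid\bY_s]\le\Lambda_0\Big\}
\]
has probability less than $e^{-d\log^2d}$.

Suppose not, and apply Lemma \ref{lem:amp} with $\kappa=d\log^2d$ and $s'=2s$. Let $\nu(\bY_s)$ be the unit vector in the direction of $\E[\Phi^f(W,e_d)\mid\bY_s]$. Since $\mathcal E$ depends only on $\bY_s$, the variable $\langle\Phi^f(W^*,e_d),\nu(\bY^*)\rangle$ has mean at least $\delta$ and second moment at most $\Lambda_0$.

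Now pass from $W$ to $W^*$, first inside $f$ and then inside $\bh_{<p}$. The first change in $\Phi^f$ is at most $Cn^{-1/2}\|\bA_p\|\,|W^*-W|$. The second is controlled by Lemma \ref{lem:amp}(a). So, with probability $1-o(1)$,
\[
|\Phi^f(W^*,e_d)-\Phi^f(W,e_d)|^2\le n^{-1}d\log^Cd\to0 .
\]
The second moments are bounded, and therefore $\E\langle\Phi^f(W,e_d),\nu(S)\rangle\ge\delta-o(1)$. But $I(W;S\mid\bY_{2s})\le d\log^Cd=o(n)$. This contradicts \eqref{eq:fixed} with parameter $2s$, and proves \eqref{eq:all}.

\emph{Step 4: truncation.} Let $\chi_L$ be a smooth compactly supported function with values in $[0,1]$, equal to one on $[-L,L]$. Let $f$ be $h_r\chi_L$ minus its Gaussian mean. Let $u=u(\bY_s)$ attain the supremum in $\eta_p(s)$, and put $\delta=\max_j|W_j\cdot u|/\sqrt d$. By \eqref{eq:all} and Jensen's inequality,
\[
\eta_p(s)\le\E|\Phi^{h_r-f}(W,u)|+o(1).
\]
Let $\eps_L$ be the Gaussian $L^2$ norm of $h_r(1-\chi_L)$, which tends to zero as $L\to\infty$. By Bessel's inequality and \eqref{eq:tail},
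\begin{align*}
|\Phi^{h_r-f}(W,u)|&\le\|\bA_p\|\Big(\frac1n\sum_j(h_r-f)^2(W_j\cdot u)\Big)^{1/2}+\eps_L\\
&\le C\|\bA_p\|\big(\delta^{r-1}+L^{-1}+\eps_L\big)+\eps_L
\end{align*}
on the event \eqref{eq:good}. There $\delta$ is bounded, and it tends to zero in probability by \eqref{eq:none}. Letting $d\to\infty$ and then $L\to\infty$ gives $\eta_p(s)\to0$. \qed

\appendix
\section{Appendix}

\subsection{Gaussian polynomials and random matrices}

\paragraph{(A1) Polarization and nets.}
For a symmetric tensor $A$ of order $q\le p$ and unit vectors $u_i$, polarization gives $|\langle A,u_1\otimes\dots\otimes u_q\rangle|\le C\|A\|_*$. Let $f$ be a polynomial of degree at most $p$ on $\Sph$. Its even and odd parts extend to homogeneous polynomials, so its derivatives up to order three are bounded by $C\|f\|_\infty$. Consequently $\|f\|_\infty$ is at most twice the maximum of $|f|$ over a fixed net of $C^d$ points. In particular, if $f$ is a centred Gaussian field, then
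\[
\E\|f\|_\infty\le C\sqrt d\,\sup_u(\E f(u)^2)^{1/2}.
\]

\paragraph{(A2) Equivalence of moments.}
Let $P$ be a polynomial of degree at most $k$ in Gaussian variables, with values in a normed space. The $L^m$ norms of $\|P\|$, for $1\le m<\infty$, are equivalent, with constants that depend only on $k$ and $m$ \cite[Section 3.2]{dlPG}. By the Paley--Zygmund inequality, there is $c_k>0$ such that $\Pp(\|P\|>x)\le c_k$ implies $\E\|P\|\le C_kx$.

\paragraph{(A3) Sample covariance \cite[Corollary 2]{Tik}.}
Let $X_1,\dots,X_k$ be i.i.d.\ centred isotropic vectors in $\R^{\mathsf d}$, with $k\ge2\mathsf d$ and $\sup_{|y|=1}\E\langle X_1,y\rangle^6\le B$. With probability at least $1-1/\mathsf d$,
\[
\Big\|\sum_{j\le k}(X_jX_j^\top-I)\Big\|\le C_B\Big(\max_j|X_j|^2+\sqrt{k\mathsf d}\Big).
\]

\paragraph{(A4) Order statistics.}
Let $n\le d^p$. Outside an event of probability smaller than any power of $d$, the matrix $U=W$ satisfies
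\begin{equation}\label{eq:good}
\max_j\sum_i|U_{ji}|^{2p}\le Cd,\qquad\max_{|\mathcal J|=k}\ \sup_{|u|\le1}\ \sum_{j\in\mathcal J}(U_j\cdot u)^2\le C\Big(d+k\log\frac{en}k\Big)\quad(1\le k\le n).
\end{equation}
The first bound follows from moment inequalities for independent sums. For the second, a $k\times d$ Gaussian matrix has norm larger than $\sqrt d+\sqrt k+x$ with probability at most $e^{-x^2/2}$, and we take a union bound. The left sides are convex in $U$. So, by the inequalities of Jensen and Markov, \eqref{eq:good} also holds for conditional expectations of $W$, with a larger $C$.

Assume \eqref{eq:good}. Let $u$ have bounded norm, and let $\mathcal J$ be a set of indices on which $|U_j\cdot u|\le\delta\sqrt d$. The $k$-th largest of the numbers $(U_j\cdot u)^2$, $j\in\mathcal J$, is at most
\[
\max\big\{d\min(\delta^2,C/k),\ C\log(en/k)\big\}.
\]
For $r=p-1\ge2$ we have $\sum_k\min(\delta^2,C/k)^r\le C\delta^{2r-2}$ and $\sum_k\log^{r+1}(en/k)\le Cn$. It follows that $\sum_{j\in\mathcal J}a_j^2|U_j\cdot u|^{2r}\le C\rho_p\delta^{2r-2}+C|a|^2\log^rd$, and that
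\begin{equation}\label{eq:tail}
\frac1n\sum_{j\in\mathcal J}|U_j\cdot u|^{2r}\,\mathbf 1_{|U_j\cdot u|>L}\le C\,\frac{d^r}n\,\delta^{2r-2}+\frac C{L^2}.
\end{equation}

\subsection{Gaussian channels}

In this subsection $\Psi$ is a square-integrable vector in $\R^k$, and $z$ is a standard Gaussian vector independent of all other variables.

\paragraph{(A5) Capacity and distortion \cite{CT}.}
We have
\[
I(\Psi;\Psi+z\mid O)\le\tfrac k2\log\big(1+\mmse(\Psi\mid O)/k\big)\le\tfrac12\mmse(\Psi\mid O).
\]
If $G$ is standard Gaussian in $\R^k$, then $\E|G-\Psi|^2\ge k\exp(-2I(G;\Psi)/k)$.

\paragraph{(A6) Talagrand's inequality \cite{Tal}.}
A law with relative entropy $H$ with respect to a standard Gaussian law can be coupled to it with mean square distance at most $2H$. Applying this to conditional laws gives the following. If $\omega$ is standard Gaussian and $S$ is any random variable, there is a copy $\omega^*$ of $\omega$, independent of $S$, with $\E|\omega-\omega^*|^2\le2I(\omega;S)$.

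\paragraph{(A7) Extra information.}
Let $X=\sqrt\eps\,\Psi+z$. By \cite{GSV}, $\frac{d}{d\eps}I(\Psi;X\mid O)=\frac12\mmse(\Psi\mid O,X)$, and this derivative is nonincreasing. The chain rule gives $I(\Psi;X\mid O,S)\ge I(\Psi;X\mid O)-I(\Psi;S\mid O)$. Hence
\[
\frac\eps2\mmse(\Psi\mid O,S)+I(\Psi;S\mid O)\ \ge\ I(\Psi;X\mid O)\ \ge\ \frac\eps2\mmse(\Psi\mid O,X).
\]

\paragraph{(A8) Splitting the noise.}
Let $\Theta$ be a square-integrable random matrix, let $\vartheta>1$, and put $\gamma=(1-1/\vartheta)^{1/2}$. Write $z=\vartheta^{-1/2}z'+\gamma z''$ with independent standard Gaussian vectors $z'$ and $z''$. Let $\overline\Theta=\E[\Theta\mid O,\sqrt\vartheta\,\Psi+z']$. Then
\[
\E[\Theta z\mid O,\Psi+z]=\gamma^{-1}\,\E[\overline\Theta z''\mid O,\Psi+z].
\]
Indeed, $\E[z''\mid z,\Theta,O,\Psi]=\gamma z$, and $\Psi+z$ is a function of $\sqrt\vartheta\,\Psi+z'$ and $z''$. Since $z''$ is independent of $\overline\Theta$, the left side has mean square at most $\gamma^{-2}\E|\overline\Theta|^2$.

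\subsection{The spiked tensor model}

\paragraph{(A9) One spike.}
Let $p\ge3$, and let $w$ be standard Gaussian in $\R^d$ and independent of $G_p$. By \cite[Theorem 1]{LMLKZ}, for the Gaussian prior and in our normalization,
\[
\frac2d\,I\Big(w;\sqrt{sd/N}\,w^{[p]}+G_p^\circ\Big)\to s-\sup_{m\ge0}\Big\{spm^{p-1}-\log(1+spm^{p-1})-s(p-1)m^p\Big\}.
\]
For $y\ge0$ we have $y-\log(1+y)=\sup_{0\le x<1}\{xy+x+\log(1-x)\}$. So the supremum above equals $\sup_{0\le x<1}\{sx^p+x+\log(1-x)\}$, which vanishes for $s\le\lambda_p^2$.

Now let $w$ be uniform on $\Sph$. By \cite[Theorem 1.2]{JLM},
\[
\max_{u\in\Sph}\Big\{\lambda\,(w\cdot u)^p+d^{-1/2}\langle G_p,u^{\otimes p}\rangle\Big\}
\]
converges almost surely to a constant $\mathsf E(\lambda)$, and $\mathsf E(\lambda)>\mathsf E(0)$ for $\lambda>\lambda_p$. By (A1) and (A2), the convergence also holds in $L^1$.

\end{document}
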